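\documentclass[11pt,a4paper]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\lc}{\underline{c}}
\newcommand{\uc}{\overline{c}}
\newcommand{\lr}{\underline{r}}
\newcommand{\ur}{\overline{r}}
\newcommand{\Reg}{{\rm Reg}}
\newcommand{\Greedy}{\textsc{Greedy}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}

\begin{document}

\title{The exact worst-case ratio of the greedy algorithm for two-stage minmax regret selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with selecting $p$ out of $n$ items in two stages, when the second-stage costs lie in intervals and the maximum regret is minimized. Goerigk, Kasperski and Zieli\'nski designed a greedy algorithm for this problem, conjectured that it is a 2-approximation, and suggested improving it by restarting from all sets of at most $L$ items. The conjecture is proved. It is then shown that the worst-case ratio remains exactly~2 whenever $L\le p-4$, although $L=p-1$ already gives an exact algorithm. For fixed $L$, the ratio also remains~2 if a fixed number of items may be forbidden and the best solution found is passed to a local search of fixed radius.
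\end{abstract}

\section{Introduction}

Let $n$ items with costs $\pmb{c}\in\Rset^n_+$ and a number $p\in[n]=\{1,\dots,n\}$ be given. The deterministic \emph{selection problem} is
\begin{equation}
\min_{X\subseteq [n],\,|X|=p}\;\sum_{i\in X}c_i. \tag{\textsc{Selection}}
\end{equation}
Because it is so easy, it often serves to isolate the difficulties caused by uncertainty in the costs.

Suppose that only an interval is known for each cost and that solutions are compared by their \emph{maximum regret}, i.e.\ by the largest possible excess over the optimum (see, e.g.,~\cite{KY97}). If all items are chosen at once, then the problem stays polynomially solvable~\cite{AV01,C04}. Moreover, for every single-stage problem of this kind, optimizing the interval midpoints gives a 2-approximate solution~\cite{KZ06}. Some lower bounds on the approximability of single-stage problems have recently been given in~\cite{KZ26}.

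In a \emph{two-stage} model some items are bought at known costs, and the missing ones are bought after the uncertain costs have been observed. Two-stage selection with the minmax criterion has been studied in~\cite{KZ17,CGKZ18,GHW26}. The version with the minmax regret criterion and interval costs, denoted by \textsc{TStR Selection}, was introduced by Goerigk, Kasperski and Zieli\'nski~\cite{GKZ}. They showed that the midpoint rule has an unbounded ratio for it. They also represented the maximum regret as a minimum of $O(n^2)$ supermodular functions and proposed to minimize each of them greedily. In their four-item example one greedy run, for one of these functions and one way of breaking a tie, ends with twice the optimal regret. They conjectured that the algorithm is a 2-approximation. They further suggested starting it from every set of at most $L$ items, which repairs the example. We denote this variant by \Greedy$(L)$, so that the basic algorithm is \Greedy$(0)$.

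We are not aware of a published analysis of these algorithms. The guarantees for supermodular minimization in~\cite{I01,SVW17} do not apply, as they need a monotone function of bounded steepness. The suggestion to enumerate starting sets is a natural one. The same device turns the greedy algorithm for the knapsack problem into an approximation scheme~\cite{S75}, and it yields the ratio $1-1/e$ for monotone submodular maximization under a knapsack constraint~\cite{S04}.

In this paper we determine how far the greedy approach of~\cite{GKZ} can be pushed. We first prove the conjecture (Theorem~\ref{thm-upper}). We then show that enumeration does not improve the guarantee until it becomes almost exhaustive. Namely, for all $p$ and $L$ with $0\le L\le p-4$, the worst-case ratio of \Greedy$(L)$ is exactly~2 (Theorem~\ref{thm-enum}). Finally, we allow each run to forbid up to $J$ items, and we improve the best solution found by a local search that changes up to $K\ge1$ items per move. If $p\ge\max\{9L,6K(J+2)\}$, then the ratio still exceeds $2-18K/p$ (Theorem~\ref{thm-ls}). Both lower bounds take all the $O(n^2)$ functions into account and hold for every way of breaking ties.

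The rest of the paper has the following structure. Section~\ref{secpf} defines the problem. Section~\ref{secalg} describes the algorithm and the facts from~\cite{GKZ} on which it rests. The upper bound is proved in Section~\ref{secup} and the lower bounds in Section~\ref{seclow}. Section~\ref{seccon} lists some remaining questions. Two technical proofs are placed in the Appendix.

\section{Problem formulation}
\label{secpf}

Item $i\in[n]$ has a first-stage cost $C_i\ge0$ and a second-stage cost interval $[\lc_i,\uc_i]\subseteq\Rset_+$. A vector $\pmb{c}\in\mathcal{U}=\prod_{i\in[n]}[\lc_i,\uc_i]$ is a \emph{scenario}, and $\underline{\pmb{c}}$ is the scenario formed by the lower bounds. A set $X\subseteq[n]$ of items bought in the first stage is \emph{feasible} if $|X|\le p$. Its total cost under $\pmb{c}$ is
$${\rm Inc}(X,\pmb{c})=\sum_{i\in X}C_i+\min\Big\{\sum_{i\in Y}c_i:\ Y\subseteq[n]\setminus X,\ |Y|=p-|X|\Big\}.$$
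Let ${\rm Opt}(\pmb{c})$ be the minimum of ${\rm Inc}(X,\pmb{c})$ over all feasible $X$. It is the sum of the $p$ smallest numbers among $\min\{C_i,c_i\}$, $i\in[n]$. The \emph{regret} and the \emph{maximum regret} of $X$ are
$$\Reg(X,\pmb{c})={\rm Inc}(X,\pmb{c})-{\rm Opt}(\pmb{c}),\qquad Z(X)=\max_{\pmb{c}\in\mathcal{U}}\Reg(X,\pmb{c}),$$
and the problem under study is
\begin{equation}
Z^*=\min_{X\subseteq[n],\,|X|\le p}Z(X). \tag{\textsc{TStR Selection}}
\end{equation}
The \emph{worst-case ratio} of an algorithm on a class of instances is the infimum of the numbers $\rho$ such that its output always satisfies $Z(X)\le\rho Z^*$. We write $[t]_+=\max\{0,t\}$ and $X+e=X\cup\{e\}$.

\section{Greedy algorithm}
\label{secalg}

The definitions in this section are those of~\cite[Sections~5.2 and~5.3]{GKZ}, in a shorter notation. Let
$$\mathcal{A}=\{C_i,\lc_i:i\in[n]\},\qquad \mathcal{B}=\{C_i,\lc_i,\uc_i:i\in[n]\},\qquad \mathcal{C}=\{\lc_i,\uc_i:i\in[n]\}.$$
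Each pair $(a,b)\in\mathcal{A}\times\mathcal{B}$ with $a\le b$ defines a function $\pi(\alpha)=\max\{a,\min\{\alpha,b\}\}$ of $\alpha\ge0$. Let $\Pi$ be the set of these functions. Put
$$\lr_i=\min\{C_i,\lc_i\},\qquad \ur_i=\min\{C_i,\uc_i\},\qquad r_i(\alpha)=\max\{\lr_i,\min\{\alpha,\ur_i\}\},$$
and define, for $\pi\in\Pi$ and $\alpha\ge0$,
\begin{align}
\nu^\pi(\alpha)&=p(\alpha-\pi(\alpha))+\sum_{i\in[n]}\big([\pi(\alpha)-r_i(\alpha)]_+-[\alpha-\uc_i]_+\big),\label{defnu}\\
\omega^\pi_i(\alpha)&=C_i-\min\{\alpha,\uc_i\}+[\pi(\alpha)-\lr_i]_+-[\pi(\alpha)-r_i(\alpha)]_+.\label{defom}
\end{align}
The functions minimized by the algorithm are
$$F^\pi(X)=\max_{\alpha\in\mathcal{C}}G^\pi(X,\alpha),\qquad\text{where}\quad G^\pi(X,\alpha)=\nu^\pi(\alpha)+\sum_{i\in X}\omega_i^\pi(\alpha).$$

A \emph{run} for $\pi$ begins with a feasible \emph{starting set} $X$. As long as $|X|<p$, it finds an item $e\notin X$ minimizing $F^\pi(X+e)$. It adds $e$ to $X$ if $F^\pi(X+e)<F^\pi(X)$, and it stops if $F^\pi(X+e)>F^\pi(X)$. In the case of equality it may do either, and ties among items are broken arbitrarily. The algorithm \Greedy$(L)$ performs a run for each $\pi\in\Pi$ and each starting set of at most $L$ items. It returns the final set of a run with the smallest final value $F^\pi(X)$.

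For a feasible set $X$, let $\pi_X\in\Pi$ be the function in which $a$ is the $p$th smallest of $\lr_1,\dots,\lr_n$, and $b$ is the $p$th smallest of the $n$ numbers $\lr_i$, $i\in X$, and $\ur_i$, $i\notin X$. The following lemma is essentially contained in~\cite[Section~5.2]{GKZ}. We include a proof, because we need its second part for all real $\alpha\ge0$.

\begin{lem}\label{lem-dual}
Let $X$ be feasible. Then $Z(X)\le F^\pi(X)$ for each $\pi\in\Pi$, and $G^{\pi_X}(X,\alpha)\le Z(X)$ for each $\alpha\ge0$. In particular, $Z(X)=F^{\pi_X}(X)=\min_{\pi\in\Pi}F^\pi(X)$.
\end{lem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

The monotonicity asserted in the next lemma was shown in~\cite[Lemma~3]{GKZ}.

\begin{lem}\label{lem-om}
If $\pi$ is defined by $(a,b)$, then
\begin{equation}\label{eqom}
\omega_i^\pi(\alpha)=C_i-\min\{\alpha,\uc_i\}+r_i(\min\{\alpha,b\})-\lr_i .
\end{equation}
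Thus $\omega^\pi_i$ is continuous and piecewise linear with slopes in $\{-1,0\}$, and it is constant on $[\uc_i,\infty)$.
\end{lem}
\begin{proof}
The difference $[\pi(\alpha)-\lr_i]_+-[\pi(\alpha)-r_i(\alpha)]_+$ is the length of the part of $[\lr_i,\ur_i]$ lying below $\min\{\alpha,\pi(\alpha)\}=\min\{\alpha,b\}$. This gives~(\ref{eqom}). The term $r_i(\min\{\alpha,b\})$ has slope $0$ or $1$. Slope $1$ can occur only for $\alpha<\ur_i\le\uc_i$, where $-\min\{\alpha,\uc_i\}$ has slope $-1$.
\end{proof}

\begin{obs}\label{obs-exact}
If $L\ge p-1$, then \Greedy$(L)$ returns an optimal solution.
\end{obs}
\begin{proof}
Let $S$ be optimal. Consider a run for $\pi_S$ which starts from $S$ if $|S|<p$, and from $p-1$ items of $S$ otherwise. Its final value is at most $F^{\pi_S}(S)=Z^*$. The claim now follows from Lemma~\ref{lem-dual}.
\end{proof}

\section{The upper bound}
\label{secup}

Throughout this section we fix a feasible set $S$, take $\pi=\pi_S$, and omit the superscript $\pi$. We write $\omega(D,\alpha)=\sum_{i\in D}\omega_i(\alpha)$.

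As in the textbook analysis of the greedy algorithm for matroids, we will transform $S$ into the greedy solution by exchanging one item at a time. Here, however, an exchange can increase the objective, and we must prevent the losses from piling up. To this end we always give up an item with the largest upper bound $\uc_i$. All the sets produced in this way are then controlled by one function, described in the following lemma.

\begin{lem}\label{lem-phi}
There is a nonincreasing function $\Phi:\Rset_+\to\Rset$ with the following properties:
\begin{enumerate}
\item[(a)] $\Phi(0)\le Z(S)+\Reg(S,\underline{\pmb{c}})$.
\item[(b)] $G(S,\alpha)\le\Phi(\alpha)$ for each $\alpha\ge0$.
\item[(c)] If $0\le\alpha\le\beta$, $|Y|=|S|$ and $\{i\in S:\uc_i<\beta\}\subseteq Y$, then
$$G(Y,\alpha)-G(Y,\beta)\le\Phi(\alpha)-\Phi(\beta).$$
\end{enumerate}
\end{lem}
\begin{proof}
The proof is given in the Appendix.
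\end{proof}

\begin{thm}\label{thm-upper}
Let $S$ be feasible. Every run for $\pi_S$ starting from the empty set ends with a set $X$ such that
$$Z(X)\le F^{\pi_S}(X)\le Z(S)+\Reg(S,\underline{\pmb{c}})\le 2Z(S).$$
\end{thm}
\begin{proof}
By Lemmas~\ref{lem-dual} and~\ref{lem-phi}(a), it is enough to bound the final value by $\Phi(0)$. Call $(Y,\beta)$ a \emph{certificate} for $X$ if $\beta\in\mathcal{C}$, $|Y|=|S|$, the set $Y$ contains both $X$ and $\{i\in S:\uc_i<\beta\}$, and
\begin{equation}\label{cert}
F(X)+\omega(Y\setminus X,\beta)\le\Phi(\beta).
\end{equation}
We establish three claims.

\begin{enumerate}
\item \emph{The empty set has a certificate.} Choose $\beta\in\mathcal{C}$ with $F(\emptyset)=G(\emptyset,\beta)$ and let $Y=S$. The left-hand side of~(\ref{cert}) equals $G(S,\beta)$, so Lemma~\ref{lem-phi}(b) applies.

\item \emph{If $(Y,\beta)$ is a certificate for $X$, then $G(Y,\alpha)\le\Phi(\min\{\alpha,\beta\})$ for each $\alpha\in\mathcal{C}$. In particular, $F(Y)\le\Phi(0)$.} For $\alpha\ge\beta$, the monotonicity of the functions $\omega_i$ gives
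$$G(Y,\alpha)=G(X,\alpha)+\omega(Y\setminus X,\alpha)\le F(X)+\omega(Y\setminus X,\beta)\le\Phi(\beta).$$
This includes $G(Y,\beta)\le\Phi(\beta)$. For $\alpha<\beta$ we then get $G(Y,\alpha)\le\Phi(\alpha)$ from Lemma~\ref{lem-phi}(c).

\item \emph{If $|X|<|S|$, $X$ has a certificate $(Y,\beta)$, and the run adds $e$ to $X$, then $X+e$ has a certificate.} If $e\in Y$, let $g=e$. Otherwise let $g$ be an item of $Y\setminus X$ with the largest $\uc_g$. Put $D=Y\setminus(X+g)$. Choose $\gamma\in\mathcal{C}$ with $F(X+g)=G(X+g,\gamma)$ and set $\beta_1=\min\{\beta,\gamma\}$. The greedy rule gives $F(X+e)\le G(X+g,\gamma)$. We first show that
\begin{equation}\label{step}
F(X+e)+\omega(D,\beta_1)\le\Phi(\beta_1).
\end{equation}
If $\gamma\ge\beta$, then $G(X+g,\gamma)\le F(X)+\omega_g(\beta)$, and (\ref{step}) follows from~(\ref{cert}). If $\gamma<\beta$, then the left-hand side of~(\ref{step}) is at most $G(X+g,\gamma)+\omega(D,\gamma)=G(Y,\gamma)$, which is at most $\Phi(\gamma)$ by claim~2.

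If $e\in Y$, then~(\ref{step}) shows that $(Y,\beta_1)$ is a certificate for $X+e$. Otherwise let
$$Y'=(Y\setminus\{g\})+e,\qquad \beta_2=\min\{\beta_1,\uc_g\}\in\mathcal{C}.$$
By the choice of $g$ and Lemma~\ref{lem-om}, every $\omega_i$, $i\in D$, is constant on $[\uc_g,\infty)$. Hence $\omega(D,\beta_2)=\omega(D,\beta_1)$. As $\Phi(\beta_2)\ge\Phi(\beta_1)$, inequality~(\ref{step}) holds with $\beta_2$ in place of $\beta_1$. We also have $Y'\setminus(X+e)=D$, and $Y'$ contains $\{i\in S:\uc_i<\beta_2\}$, because $\beta_2\le\beta$ and $\uc_g\ge\beta_2$. So $(Y',\beta_2)$ is a certificate for $X+e$.
\end{enumerate}

Suppose that the run reaches a set $X$ with $|X|=|S|$. By claims~1 and~3 this set has a certificate, in which necessarily $Y=X$. Claim~2 gives $F(X)\le\Phi(0)$, and later steps do not increase~$F$.

Suppose now that the run stops at a set $X$ with $|X|<|S|$, and let $(Y,\beta)$ be a certificate for $X$. For each $i\in Y\setminus X$ choose $\gamma_i\in\mathcal{C}$ with $F(X+i)=G(X+i,\gamma_i)$. The stopping rule gives $F(X+i)\ge F(X)\ge G(X,\gamma_i)$, so $\omega_i(\gamma_i)\ge0$. Let $g\in Y\setminus X$ have the smallest $\gamma_g$. Then $\omega_i(\gamma_g)\ge0$ for all $i\in Y\setminus X$, and
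$$F(X)\le G(X+g,\gamma_g)\le G(Y,\gamma_g)\le\Phi(0).\qedhere$$
\end{proof}

Applying Theorem~\ref{thm-upper} to an optimal set $S$, and Lemma~\ref{lem-dual} to the set returned, we confirm the conjecture of~\cite{GKZ}.

\begin{cor}\label{cor-two}
For each $L\ge0$, \Greedy$(L)$ returns a set $X$ with $Z(X)\le2Z^*$.
\end{cor}

The theorem says slightly more. The loss of the algorithm is bounded by the regret of an optimal solution under the single scenario $\underline{\pmb{c}}$. In the example of~\cite[Table~1]{GKZ} we have $Z(S)=\Reg(S,\underline{\pmb{c}})=2$, and the run of value~4 shown there attains the bound. Notice also that the parameter $a$ of $\pi_S$ does not depend on $S$, while $b$ takes at most $2n$ values. Hence $2n$ of the $O(n^2)$ runs of \Greedy$(0)$ suffice for the guarantee.

\section{The lower bounds}
\label{seclow}

A bad instance must mislead the runs for all $\pi\in\Pi$ at once. We therefore use instances in which the influence of $\pi$ is easy to describe. A \emph{padded instance} consists of a set $Q$ of at most $p$ \emph{regular} items, with $C_i=\lc_i\le\uc_i\le M$, and of $p$ \emph{dummy} items, each with first-stage cost $M$ and interval $[0,M]$. For $X\subseteq Q$ and $\alpha\in[0,M]$ define
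\begin{align*}
H(X,\alpha)&=\sum_{i\in X}[C_i-\alpha]_++\sum_{i\in Q\setminus X}[\min\{\alpha,\uc_i\}-C_i]_+,\\
s^\pi(\alpha)&=p[\alpha-\pi(\alpha)]_++\sum_{i\in Q}\big([\pi(\alpha)-C_i]_+-[\alpha-C_i]_+\big).
\end{align*}

\begin{lem}\label{lem-pad}
In a padded instance, let $X\subseteq Q$ and let $\pi\in\Pi$ be defined by $(a,b)$. Then:
\begin{enumerate}
\item[(a)] $G^\pi(X,\alpha)=H(X,\alpha)+s^\pi(\alpha)$ on $[0,M]$, and this function is nonincreasing on $[0,a]$.
\item[(b)] The function $s^\pi$ is nonnegative, vanishes on $[a,b]$ and is nondecreasing on $[a,M]$. If $a\le C_i$ for all $i\in Q$, then it is nondecreasing on $[0,M]$.
\item[(c)] $Z(X)=\max_{\alpha\in\mathcal{C}}H(X,\alpha)$.
\item[(d)] Adding a dummy item never decreases $F^\pi$, and it increases $F^\pi$ if $b>0$. A feasible set containing a dummy item has maximum regret at least $M$.
\end{enumerate}
\end{lem}
\begin{proof}
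A regular item has $r_i(\alpha)=C_i$ and $\omega^\pi_i(\alpha)=C_i-\min\{\alpha,\uc_i\}$, which is the change of $H$ caused by adding $i$ to $X$. A dummy item has $r_i(\alpha)=\alpha$ on $[0,M]$. So~(\ref{defnu}) becomes
$$\nu^\pi(\alpha)=p[\alpha-\pi(\alpha)]_++\sum_{i\in Q}\big([\pi(\alpha)-C_i]_+-[\alpha-\uc_i]_+\big)=H(\emptyset,\alpha)+s^\pi(\alpha),$$
which proves the equality in~(a).

Let $q(\alpha)=|\{i\in Q:C_i<\alpha\}|\le p$. The continuous function $s^\pi$ vanishes on $[a,b]$. Its slope is $-q(\alpha)$ to the left of $a$ and $p-q(\alpha)$ to the right of $b$. This proves~(b). As the slope of $H(X,\cdot)$ is at most $q(\alpha)$, it also completes~(a).

The pair $(0,M)$ defines a function in $\Pi$ with $s^\pi\equiv0$, so (c) follows from (a), (b) and Lemma~\ref{lem-dual}. Finally, by~(\ref{eqom}), a dummy item has $\omega^\pi_i(\alpha)=M-\alpha+\min\{\alpha,b\}\ge b$ on $[0,M]$. Together with ${\rm Opt}(\underline{\pmb{c}})=0$, this gives~(d).
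\end{proof}

\subsection{Enumerating the starting sets}

The next theorem concerns every single run. It therefore applies also when the final sets are compared by their true maximum regret rather than by $F^\pi$.

\begin{thm}\label{thm-enum}
For all integers $p\ge4$ and $T>p+6$ there is an instance with $n=2p$ items and $Z^*=T+p+1$, in which every run, for every $\pi\in\Pi$ and every starting set of at most $p-4$ items, ends with a set $X$ such that $Z(X)\ge2T$.
\end{thm}
\begin{proof}
Let $U=T+p$ and $M=T+U+1$. Consider the padded instance with the $p$ regular items shown in Table~\ref{tab1}.

\begin{table}[htb]
\centering
\caption{The regular items in the proof of Theorem~\ref{thm-enum}.}\label{tab1}
\begin{tabular}{c|ccc}
type & number of items & $C_i=\lc_i$ & $\uc_i$\\ \hline
I & $p-2$ & $1$ & $U+1$\\
II & $2$ & $T$ & $M$
\end{tabular}
\end{table}

Suppose that $X\subseteq Q$ contains $x$ items of type~II and misses $j$ items of type~I. Then
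$$H(X,0)=p-2-j+xT,\qquad H(X,M)=jU+(2-x)(U+1).$$
The function $H(X,\cdot)$ is convex on $[0,T]$ and nondecreasing on $[T,M]$, so $Z(X)$ is the larger of these two values. Call $X$ \emph{good} if $(x,j)=(1,0)$. A good set has maximum regret $U+1=T+p+1<2T$. By the above formulas and Lemma~\ref{lem-pad}(d), every other feasible set has maximum regret at least $2T$. It remains to show that no run ends with a good set. We can assume that the starting set contains no dummy item. It then has $j\ge2$. Since $\mathcal{A}=\{0,1,T,M\}$, there are two cases.

\begin{enumerate}
\item \emph{$a\le1$.} For each $X\subseteq Q$ with $j\ge2$ we have $H(X,M)\ge2U\ge H(X,0)$. Hence both $H(X,\cdot)$ and $s^\pi$ attain their maximum at $M$, and $F^\pi(X)=G^\pi(X,M)$. If such a set has $x<2$, then adding an item of type~II decreases $F^\pi$ by exactly $U+1$. Adding an item of type~I decreases it by at most $U$, and adding a dummy item does not decrease it. So the run first adds the missing items of type~II, and its final set is not good.

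\item \emph{$a\ge T$.} In this case $s^\pi(0)\ge2(T-1)$. Also $s^\pi(M)=0$, because $|Q|=p$ and $b\ge T$. For $X\subseteq Q$, the function $G^\pi(X,\cdot)$ is nonincreasing on $[0,a]$ and nondecreasing on $[a,M]$, so
$$F^\pi(X)=\max\{H(X,0)+s^\pi(0),\ H(X,M)\}.$$
The starting set is not good. Suppose that some step leads from $X$ to a good set $X'$. Then $X$ has $(x,j)=(1,1)$ or $(x,j)=(0,0)$. Therefore $H(X,0)<H(X',0)$ and
$$H(X,M)\le2T+2p+2<3T+p-4\le H(X',0)+s^\pi(0).$$
We get $F^\pi(X)<F^\pi(X')$, so the run cannot make this step.\qedhere
\end{enumerate}
\end{proof}

For example, let $p=4$ and $T=100$. The run for $(a,b)=(0,M)$ starting from the empty set buys both items of type~II and then one item of type~I. Its successive values are $418$, $313$, $208$ and $201$, whereas $Z^*=105$.

Letting $T\to\infty$, and using Corollary~\ref{cor-two} and Observation~\ref{obs-exact}, we obtain the following result.

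\begin{cor}
On the instances with a given value of $p$, the worst-case ratio of \Greedy$(L)$ equals~$2$ if $0\le L\le p-4$, and it equals~$1$ if $L\ge p-1$.
\end{cor}

\subsection{Forbidden items and local search}

The instance in Table~\ref{tab1} has two easy remedies. One can forbid an item of type~II in advance, or one can remove it afterwards. We now show that these remedies, even when combined with enumeration, do not help in general. For integers $L,J\ge0$ and $K\ge1$, define \Greedy$(L,J,K)$ as follows.

\begin{enumerate}
\item For each $\pi\in\Pi$, each starting set of at most $L$ items, and each set $W$ of at most $J$ other items, perform a run in which the items of $W$ are not considered for addition.
\item Choose the final set of a best run. The runs may be compared either by $F^\pi$ or by $Z$.
\item Apply any finite sequence of moves to this set. A move replaces the current set $X$ with a feasible set $X'$ such that $|X\triangle X'|\le K$ and $Z(X')\le Z(X)$.
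\end{enumerate}

By Theorem~\ref{thm-upper}, the worst-case ratio of this algorithm is at most~2.

\begin{thm}\label{thm-ls}
If $p\ge\max\{9L,\,6K(J+2)\}$, then there is an instance with at most $2p$ items and integer costs not exceeding $p^2$, in which every possible output $X$ of \Greedy$(L,J,K)$ satisfies
$$Z(X)>\Big(2-\frac{18K}{p}\Big)Z^*.$$
\end{thm}
\begin{proof}
Let $m=\lfloor p/(5K+1)\rfloor$ and $N=mK$. Then $m\ge J+2\ge2$ and $p<(5K+1)(m+1)\le9N$. In particular, $N\ge2$ and $L<N$. Put
$$T=5N,\qquad h=(N-K+1)T,\qquad M=3NT,$$
and note that $2T\le h\le NT$ and $M=15N^2\le p^2$. Consider the padded instance with the $5N+m\le p$ regular items shown in Table~\ref{tab2}.

\begin{table}[htb]
\centering
\caption{The regular items in the proof of Theorem~\ref{thm-ls}.}\label{tab2}
\begin{tabular}{c|ccc}
type & number of items & $C_i=\lc_i$ & $\uc_i$\\ \hline
I & $4N$ & $1$ & $T$\\
II & $N$ & $T$ & $M$\\
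III & $m$ & $h$ & $h+KT$
\end{tabular}
\end{table}

Suppose that $X\subseteq Q$ misses $j$ items of type~I, misses $y$ items of type~II, and contains $x$ items of type~III. Then
\begin{align*}
H(X,0)&=4N-j+(N-y)T+xh,\\
H(X,T)&=j(T-1)+x(m-1)KT,\\
H(X,M)&=j(T-1)+(m-x)KT+y(M-T).
\end{align*}
The function $H(X,\cdot)$ is convex on $[0,T]$ and on $[T,h]$, and it is nondecreasing on $[h,M]$. So $Z(X)$ is the largest of these three values. Moreover,
\begin{equation}\label{eqtop}
H(X,\alpha)\le H(X,M)\qquad\text{if } x\le1 \text{ and } \alpha\in[T,M].
\end{equation}

If $y=0$ and $x=1$, then $H(X,T)=H(X,M)$ and
\begin{equation}\label{eqz1}
Z(X)=\max\{NT+h+4N-j,\ (N-K)T+j(T-1)\}.
\end{equation}
Let $V=NT+h+3N-1$, so that $V<(2N+1)T$. For $j=N+1$ the first term in~(\ref{eqz1}) equals $V$ and the second one is smaller. For $j=N+2$ the second term equals $V+N-1>V$. Hence~(\ref{eqz1}) is strictly decreasing over the integers $j\le N+1$ and strictly increasing over the integers $j\ge N+1$.

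Call $X\subseteq Q$ a \emph{trap} if $y=0$, $x=1$ and $j=N+1$. Call it \emph{good} if $y=0$, $x=0$ and $j\le N-K+1$. We establish three claims.

\begin{enumerate}
\item \emph{Each feasible set with maximum regret at most $V$ is a trap or is good.} If the set contains a dummy item or has $y\ge1$, then its maximum regret is at least $M-T>V$. So assume that $X\subseteq Q$ and $y=0$. If $x\ge2$, then $H(X,0)\ge NT+2h>V$. If $x=1$, then~(\ref{eqz1}) forces $j=N+1$. If $x=0$ and $j\ge N-K+2$, then
$$H(X,M)\ge NT+(N-K+2)(T-1)\ge NT+h+4N-1>V.$$

\item \emph{The run for $(a,b)=(0,M)$ with the empty starting set and $W=\emptyset$ ends with a trap, and its final value is $V$.} By Lemma~\ref{lem-pad}, this run adds no dummy item and $F^\pi=Z$ on the subsets of $Q$. As long as $j=4N$ and $x\le1$, we have $Z(X)=H(X,M)$. Adding an item of type~II, III or~I decreases $H(X,M)$ by $M-T$, $KT$ or $T-1$, respectively, and $M-T>KT>T-1$. So the run adds all items of type~II and then one item of type~III. From then on $Z(X)=\max\{H(X,0),H(X,T)\}$, and a second item of type~III would increase both terms. By~(\ref{eqz1}), the run adds items of type~I until $j=N+1$, and then it stops.

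\item \emph{No run ends with a good set.} Suppose that some run does. It then visits only subsets of $Q$ with $x=0$, and it adds at least $4N-L-N\ge2N+1$ items of type~I. Let $e$ be the first of them and let $X$ be the set to which $e$ is added. This set has $j\ge4N-L\ge N+2$. Since $m>J$, there is an item $d\notin W$ of type~III. The greedy rule gives
\begin{equation}\label{eqd}
F^\pi(X+d)\ge F^\pi(X+e)\ge G^\pi(X,M)-(T-1)>G^\pi(X+d,M).
\end{equation}
As $\mathcal{A}=\{0,1,T,h,M\}$, we have $a\le1$ or $a\ge T$.

Let $a\le1$. Since $j\ge N+2$, we have $H(X+d,0)<V<H(X+d,M)$. Together with~(\ref{eqtop}), this shows that $H(X+d,\cdot)$ attains its maximum at $M$. So does $s^\pi$, by Lemma~\ref{lem-pad}(b). Hence $F^\pi(X+d)=G^\pi(X+d,M)$, contrary to~(\ref{eqd}).

Let $a\ge T$. By Lemma~\ref{lem-pad}(a,b) and~(\ref{eqtop}), each $Y\subseteq Q$ with at most one item of type~III satisfies $F^\pi(Y)=\max\{G^\pi(Y,0),G^\pi(Y,M)\}$. Thus~(\ref{eqd}) implies $F^\pi(X+d)=G^\pi(X,0)+h$, and then
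$$G^\pi(X,M)\le G^\pi(X,0)+h+T-1\le G^\pi(X,0)+2N(T-1).$$
Let $X'$ be the set to which the last item of type~I is added. It arises from $X$ by adding at least $2N$ items of type~I and possibly some items of type~II. Therefore
$$G^\pi(X',M)\le G^\pi(X,M)-2N(T-1)\le G^\pi(X,0)\le G^\pi(X',0).$$
So $F^\pi(X')=G^\pi(X',0)$, and adding an item of type~I to $X'$ increases $F^\pi$. This is again a contradiction.
\end{enumerate}

By claim~2 and Lemma~\ref{lem-dual}, the set chosen in step~2 has maximum regret at most $V$, whichever comparison is used. By claims~1 and~3 it is a trap. A trap and a good set differ in one item of type~III and in at least $K$ items of type~I. So, by claim~1, each move in step~3 leads from a trap to a trap, and the output has maximum regret $V>(2N-K+1)T$.

On the other hand, the set of all items of types~I and~II has maximum regret $NT+4N<(N+1)T$. The theorem follows from
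$$\frac{2N-K+1}{N+1}=2-\frac{K+1}{N+1}\ge2-\frac{2K}{N}>2-\frac{18K}{p}.\qedhere$$
\end{proof}

\begin{cor}
For all fixed $L,J\ge0$ and $K\ge1$, the worst-case ratio of \Greedy$(L,J,K)$ is exactly~$2$.
\end{cor}

The parameters may also grow with $p$. Within the range covered by Theorem~\ref{thm-ls}, a guarantee of $2-\varepsilon$ requires $K>\varepsilon p/18$, that is, a neighborhood of size exponential in $p$ for each fixed $\varepsilon>0$.

\section{Conclusions}
\label{seccon}

We have shown that the greedy algorithm for \textsc{TStR Selection} is a 2-approximation, as conjectured in~\cite{GKZ}, and that this constant is exact. It is not lowered by enumerating starting sets of up to $p-4$ items. Nor is it lowered by prescribing and forbidding a fixed number of items and then applying a local search of fixed radius to the best solution found.

Our lower bounds concern these algorithms and are not hardness results for the problem. Some questions about the algorithms remain. We have not determined the ratio of \Greedy$(L)$ for $L\in\{p-3,p-2\}$. We do not know whether moves of radius $K$ actually guarantee a ratio of $2-\Omega(K/p)$, which would match Theorem~\ref{thm-ls}. Finally, that theorem does not cover a local search started from the final set of every run.

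\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem-dual}]
We use a standard fact. The sum of the $k$ smallest numbers in a finite list $(d_i)$ is at least $kt-\sum_i[t-d_i]_+$ for every $t$. Equality holds if $t$ is the $k$th smallest number, or if $k=0$ and $t\le d_i$ for all $i$. Define
\begin{align*}
I(\pmb{c},\alpha)&=\sum_{i\in X}C_i+(p-|X|)\alpha-\sum_{i\notin X}[\alpha-c_i]_+,\\
P(\pmb{c},t)&=pt-\sum_{i\in[n]}[t-\min\{C_i,c_i\}]_+.
\end{align*}
Then $I(\pmb{c},\alpha)\le{\rm Inc}(X,\pmb{c})$ and $P(\pmb{c},t)\le{\rm Opt}(\pmb{c})$.

Let $\pmb{c}^\alpha$ be the scenario with $c^\alpha_i=\lc_i$ for $i\in X$ and $c^\alpha_i=\max\{\lc_i,\min\{\alpha,\uc_i\}\}$ for $i\notin X$. For $i\notin X$ we have $\min\{C_i,c_i^\alpha\}=r_i(\alpha)$ and $[\alpha-c^\alpha_i]_+=[\alpha-\uc_i]_+$. Hence (\ref{defnu}) and~(\ref{defom}) give
\begin{equation}\label{eqg}
G^\pi(X,\alpha)=I(\pmb{c}^\alpha,\alpha)-P(\pmb{c}^\alpha,\pi(\alpha)).
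\end{equation}
Consider $I(\pmb{c},\alpha)-P(\pmb{c},t)$ as a function of $c_i$. For $i\in X$ it is nonincreasing. For $i\notin X$ it is nondecreasing when $c_i\le\alpha$ and nonincreasing when $c_i\ge\alpha$. So $\pmb{c}^\alpha$ maximizes this difference over $\mathcal{U}$, for every $t$.

By~\cite[Corollary~1]{GKZ}, there is a scenario $\pmb{c}\in\prod_{i}\{\lc_i,\uc_i\}$ with $Z(X)=\Reg(X,\pmb{c})$. Let $\alpha$ be the $(p-|X|)$th smallest of the costs $c_i$, $i\notin X$, or $\alpha=\min\mathcal{C}$ if $|X|=p$. Then $\alpha\in\mathcal{C}$ and $I(\pmb{c},\alpha)={\rm Inc}(X,\pmb{c})$. Thus, for each $\pi\in\Pi$,
$$Z(X)\le I(\pmb{c},\alpha)-P(\pmb{c},\pi(\alpha))\le G^\pi(X,\alpha)\le F^\pi(X).$$

Now let $\pi=\pi_X$ and $\alpha\ge0$. Put $d_i=\lr_i$ for $i\in X$ and $d_i=\ur_i$ otherwise, so that $\min\{C_i,c_i^\alpha\}=\max\{\lr_i,\min\{\alpha,d_i\}\}$ for all $i$. The number of these values not exceeding $t$ is $|\{i:\lr_i\le t\}|$ if $t\ge\alpha$, and it is $|\{i:d_i\le t\}|$ if $t<\alpha$. It is therefore at least $p$ exactly when $t\ge\max\{\alpha,a\}$ or $b\le t<\alpha$. The smallest such $t$ is $\pi(\alpha)$. Hence $P(\pmb{c}^\alpha,\pi(\alpha))={\rm Opt}(\pmb{c}^\alpha)$, and~(\ref{eqg}) yields $G^\pi(X,\alpha)\le\Reg(X,\pmb{c}^\alpha)\le Z(X)$.
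\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-phi}]
Let $(a,b)$ be the pair defining $\pi_S$. All functions differentiated below are continuous and piecewise linear with finitely many pieces. Statements about slopes refer to points $t>0$ that are neither breakpoints nor elements of $\mathcal{B}$. From~(\ref{defnu}) we get
$$\nu'(t)=\begin{cases}
p-|\{i:\uc_i<t\}|-|\{i:\lr_i<t<\ur_i\}| & \text{if } t<a,\\
|\{i:\ur_i<t<\uc_i\}| & \text{if } a<t<b,\\
p-|\{i:\uc_i<t\}| & \text{if } t>b.
\end{cases}$$
In the second case we used $[t-r_i(t)]_+=[t-\ur_i]_+$. In the third case we used the fact that $[b-r_i(t)]_+$ is constant for $t\ge b$. Define
$$\kappa(t)=|\{i\in S:\uc_i>t\}|-\nu'(t).$$

Complete $S$ optimally under the scenario $\underline{\pmb{c}}$. The resulting solution pays for $p$ distinct items, and it pays at least $\lr_i$ for item $i$. Let $\sigma(t)$ be the number of these $p$ payments that exceed $t$. Let
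$$\tau(t)=\big[p-|\{i:\lr_i\le t\}|\big]_+$$
be the corresponding number for the $p$ smallest values $\lr_i$, whose sum is ${\rm Opt}(\underline{\pmb{c}})$. Then
\begin{equation}\label{eqst}
\sigma(t)\ge\tau(t),\qquad \sigma(t)\ge|\{i\in S:\ur_i>t\}|,\qquad \int_0^\infty(\sigma(t)-\tau(t))\,dt=\Reg(S,\underline{\pmb{c}}),
\end{equation}
where the second inequality holds because $C_i\ge\ur_i$. Set
$$\Phi(\alpha)=\max_{t\ge\max\{\alpha,b\}}G(S,t)+\int_{\min\{\alpha,b\}}^{b}(\sigma(t)-\tau(t))\,dt.$$
By Lemma~\ref{lem-dual}, the piecewise linear function $G(S,\cdot)$ is bounded above by $Z(S)$, so the maximum exists. By~(\ref{eqst}), $\Phi$ is nonincreasing and satisfies~(a). We next show that
\begin{equation}\label{eqslope}
\Phi'(t)\le-\kappa(t).
\end{equation}
There are three cases.

\begin{enumerate}
\item $t>b$. By~(\ref{eqom}), the slope of $G(S,\cdot)$ is $-\kappa(t)=p-|S\cup\{i:\uc_i<t\}|$. So $G(S,\cdot)$ is concave on $[b,\infty)$. Let $t^*$ be a maximizer on this interval. On $[b,t^*]$ the function $\Phi$ is constant and $G(S,\cdot)$ is nondecreasing. On $[t^*,\infty)$ the two functions coincide. This gives~(\ref{eqslope}).

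\item $a<t<b$. Here $\tau(t)=0$ by the definition of $a$, and
\begin{align*}
\kappa(t)&\le|\{i\in S:\uc_i>t\}|-|\{i\in S:\ur_i<t<\uc_i\}|\\
&=|\{i\in S:\ur_i>t\}|\le\sigma(t)=-\Phi'(t).
\end{align*}

\item $t<a$. Here $\tau(t)=p-|\{i:\lr_i<t\}|$, and
\begin{align*}
\kappa(t)+p&=|S|+|\{i\notin S:\uc_i<t\}|+|\{i:\lr_i<t<\ur_i\}|\\
&\le|\{i\in S:\ur_i>t\}|+|\{i:\lr_i<t\}|.
\end{align*}
To verify the inequality, count the contribution of each item. An item of $S$ contributes~2 to both sides if $\lr_i<t<\ur_i$, and it contributes~1 to both sides otherwise. For $i\notin S$, the conditions $\uc_i<t$ and $\lr_i<t<\ur_i$ exclude each other, and each of them implies $\lr_i<t$. By~(\ref{eqst}), we get $\kappa(t)\le\sigma(t)-\tau(t)=-\Phi'(t)$.
\end{enumerate}

Let $Y$ and $\beta$ be as in~(c), and let $t<\beta$. The set $Y$ contains every $i\in S$ with $\uc_i\le t$. As $|Y|=|S|$, we have $|\{i\in Y:\uc_i>t\}|\le|\{i\in S:\uc_i>t\}|$. By Lemma~\ref{lem-om} and~(\ref{eqslope}), the slope of $G(Y,\cdot)$ at $t$ is at least
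$$\nu'(t)-|\{i\in Y:\uc_i>t\}|\ge-\kappa(t)\ge\Phi'(t).$$
Integrating over $[\alpha,\beta]$ proves~(c). Property~(b) is immediate for $\alpha\ge b$. For $\alpha<b$ it follows from $G(S,b)\le\Phi(b)$ and from~(c) with $Y=S$ and $\beta=b$.
\end{proof}

\end{document}
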